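# Smoothed Online Resource Allocation in Multi-Tier Cloud Networks: The Optimal Competitive Ratio of Every Topology Within an Additive 2

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider the online allocation of divisible cloud and network resources in a multi-tier network with hard capacities, time-varying linear prices, reconfiguration costs, and service level agreements that specify the allowed links between consecutive tiers. The two-tier competitive ratio given by Jiao et al. grows at least linearly with the number of upper-tier clouds and with the capacities. We determine the optimal ratio of every topology, with any number of tiers and in the worst case over capacities, prices and workloads, up to an additive 2. It lies between $\eta$ and $\eta+2$, where $\eta\geqslant0$ solves $e^\eta=\kappa(1+\eta)$ and $\kappa$ is a graph parameter that we call the fan width. For large $\kappa$ it is therefore $\ln\kappa+\ln\ln\kappa+O(1)$. The upper bound is approached by a deterministic algorithm that uses no prediction and never exceeds a capacity. The lower bound holds even for randomized algorithms with exact predictions over any fixed window.**

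***Index Terms*—Cloud networks, resource allocation, reconfiguration cost, competitive analysis, lower bounds.**

## I. Introduction

A request in a multi-tier cloud network enters at an edge cloud and travels upward through links and larger clouds. The operator pays for the resources it holds on the way, and pays again whenever it enlarges an allocation. Jiao, Tulino, Llorca, Jin and Sala [1] formulated the resulting online problem. For two tiers, their main theorem states the competitive ratio
$$1+|\mathcal I|\,\big(C(\varepsilon)+B(\varepsilon')\big).\tag{1}$$
Here $\mathcal I$ is the set of tier-2 clouds, and $C(\varepsilon)$ and $B(\varepsilon')$ are at least the largest tier-2 and link capacities, respectively. They left the best possible ratio open. Three difficulties stand in the way.

First, workloads vary over many scales. A regularizer with a fixed offset suits one scale, and its guarantee deteriorates with the capacities.

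Second, capacities couple distant clouds. Serving one more request may require a long chain of reassignments, so a single constraint can involve the entire network.

Finally, a large constraint need not be a hard one. As we show, a chain of any length admits a constant ratio, although its constraints can involve every tier-2 cloud.

General tools for online covering [2]–[6] give ratios logarithmic in the number of variables in a constraint, and so do not address the last difficulty. We make the following contributions.

We introduce the *fan width* $\kappa$ of a topology. For two tiers, it is the largest number of links that go upward out of a connected subnetwork. We prove that the optimal ratio of every topology is between $\eta(\kappa)$ and $\eta(\kappa)+2$, where
$$e^{\eta(k)}=k\,(1+\eta(k)),\qquad \eta(k)\geqslant0 .\tag{2}$$
As $k\to\infty$, $\eta(k)=\ln k+\ln\ln k+o(1)$.

We design an $(\eta(\kappa)+2+\epsilon)$-competitive deterministic algorithm. Its allocation cost alone is at most $1+\epsilon$ times the total offline optimum. A variant needs no knowledge of $\kappa$ and has the same guarantee with $\max\{\kappa,2\}$ in place of $\kappa$. On integer capacities and workloads, it uses polynomially many arithmetic operations.

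We prove the lower bound separately for every topology, allowing randomization and any fixed prediction window. The gap between our two bounds is at most $1+o(1)$ as $\kappa\to\infty$.

## II. Model Formulation

### A. Models and Notations

*System:* Clouds are arranged in $N\geqslant2$ tiers. Each region $j\in\mathcal J$ has its own tier-1 cloud. Clouds and links are both called *resources*, and there are $m$ of them. Resource $r$ has a capacity $C_r>0$ and a reconfiguration price $b_r\geqslant0$, both known in advance.

*SLA:* The service level agreement (SLA) gives each cloud a subset of the next tier to which it is linked. A *path of $j$* is a sequence of clouds and links leading up from the tier-1 cloud of $j$ to tier $N$. Every region has at least one path. The clouds and links, without capacities or prices, form the *topology* $G$.

*Workload:* Slot $t=1,\dots,T$ reveals workloads $\lambda_{jt}\geqslant0$ and allocation prices $a_{rt}\geqslant0$. These are arbitrary, and $T$ is unknown. We omit $t$ when it is clear, and write $x(Q)=\sum_{r\in Q}x_r$ and $[z]^+=\max\{z,0\}$.

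### B. Problem Formulation

An allocation $x_t\in\prod_r[0,C_r]$ is *feasible* if each $\lambda_{jt}$ can be split among the paths of $j$ so that every resource $r$ carries at most $x_{rt}$. We assume that the full allocation $C$ is feasible in every slot. With $x_0=0$, the problem is to choose feasible allocations online so as to minimize
$$\sum_t\sum_r a_{rt}x_{rt}+\sum_t\sum_r b_r[x_{rt}-x_{r,t-1}]^+ .\tag{3}$$
The two sums are the *allocation cost* and the *reconfiguration cost*. Let $OPT$ be the offline minimum.

An algorithm is $R$-competitive if, on every input fixed in advance, its expected cost is at most $R\cdot OPT$ plus a constant independent of the input sequence. Let $R(G)$ be the infimum of those $R$ for which an $R$-competitive algorithm exists under every choice of capacities and reconfiguration prices on $G$.

*Remarks:* For $N=2$, (3) is the problem of [1, Sec. II-B], with the allocations at each cloud summed into one variable. Its reduced version $\mathbf P_1$ is the case of free, uncapacitated tier-1 clouds. Both of our bounds apply to $\mathbf P_1$ as well.

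### C. Fan Width

A set $Q$ of resources *separates* $S\subseteq\mathcal J$ if every path of every region in $S$ meets $Q$. Let $\Gamma(S,Q)$ be the bipartite graph joining $j\in S$ to $r\in Q$ whenever some path of $j$ meets $Q$ in $r$ and nowhere else.

**Definition 1:** A *fan* is a triple $(S,Z,F)$, with $S\subseteq\mathcal J$ nonempty and $Z,F$ disjoint sets of resources, such that:

- $Z\cup F$ separates $S$;
- in $\Gamma(S,Z\cup F)$, the set $S\cup Z$ induces a connected subgraph, and every member of $F$ has a neighbor.

The *fan width* $\kappa$ is the largest $|F|$ over all fans.

One may picture $Z$ as full resources, through which an extra request can be shifted until it leaves by any member of $F$. Clearly $1\leqslant\kappa\leqslant m$.

**Lemma 1:** *For $N=2$, $\kappa$ is the largest number of links from $S$ to $\mathcal I\setminus Z$, over nonempty $S\subseteq\mathcal J$ and $Z\subseteq\mathcal I$ such that $S\cup Z$ induces a connected subgraph of $G$.*

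*Proof:* Such a pair, with these links as $F$, is a fan. Conversely, take a fan $(S,Z,F)$. A link or a tier-1 cloud has at most one neighbor in $\Gamma$, so $S\cup(Z\cap\mathcal I)$ is connected in $G$. Each $r\in F$ lies on a path from $S$ that meets $Z\cup F$ only in $r$. These paths are distinct, so they use distinct links, all leading to $\mathcal I\setminus Z$. □

For example, a complete two-tier topology with $|\mathcal I|,|\mathcal J|\geqslant2$ has $\kappa=|\mathcal J|(|\mathcal I|-1)$. A chain in which region $j$ is linked to tier-2 clouds $j$ and $j+1$ has $\kappa=2$, whatever its length.

## III. Online Algorithm and Competitiveness

### A. Key Idea

We view resource $r$ as a continuum of *levels* $\ell\in[0,C_r)$, each with a *credit* $u_r(\ell)$. Credit grows when the resource is needed and shrinks when it is expensive. The allocation is an increasing function of the credits. The argument has four steps:

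- **Step 1:** Turn a violated cut into a requirement $d$ that involves levels of total length at most $\kappa d$.
- **Step 2:** Bound the effect of raising the credits on these levels.
- **Step 3:** Bound the online cost by an accumulated dual value $D$.
- **Step 4:** Bound $D$ by the offline optimum, one level at a time.

### B. Algorithm Design

**Step 1:** A *cut* is a pair $(S,Q)$ in which $Q$ separates $S$. Its *violation* at $x$ is $\lambda(S)-x(Q)$. By the max-flow min-cut theorem, $x$ is feasible exactly when no violation is positive, and one maximum-flow computation finds a cut of largest violation.

Given such a cut with positive violation, we drop the regions of zero workload from $S$, and then shrink $Q$ to an inclusion-minimal separator. This does not reduce the violation.

Call $U=\{r\in Q:x_r<C_r\}$ the *open* resources. Call the connected components of $\Gamma(S,Q)-U$ *blocks*. For a block $K$, let $S_K$ be its regions, $Z_K$ its resources, and $F_K$ its neighbors in $U$. Define
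$$d_K=[\lambda(S_K)-C(Z_K)]^+,\qquad d=\sum_Kd_K,\qquad g_r=\min\Big\{C_r,\sum_{K:\,r\in F_K}d_K\Big\}\quad(r\in U).\tag{4}$$

**Lemma 2:** *Every $(S_K,Z_K,F_K)$ is a fan. Moreover:*

*(a) $d-x(U)\geqslant\lambda(S)-x(Q)>0$;*

*(b) $\sum_{r\in U}g_r\leqslant d\max_K|F_K|\leqslant\kappa d$;*

*(c) every feasible allocation $x^*$ satisfies $\sum_{r\in U}\min\{x_r^*,g_r\}\geqslant d$.*

*Proof:* By minimality, each $r\in Q$ lies on a path from $S$ that meets $Q$ only in $r$. Hence $r$ has a neighbor, and every $S_K$ is nonempty.

Take any path of $j\in S_K$, and let $r$ be its first resource in $Q$. Follow this path up to $r$, and continue along a path that meets $Q$ only in $r$. The result shows that $j$ is adjacent to $r$, so $r\in Z_K\cup F_K$. Thus $Z_K\cup F_K$ separates $S_K$. Edges of $\Gamma(S,Q)$ between these two sets remain edges of $\Gamma(S_K,Z_K\cup F_K)$, so we have a fan.

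The sets $S_K$ partition $S$, and the sets $Z_K$ partition $Q\setminus U$, on which $x=C$. This gives (a). Summing the definition of $g_r$ gives (b).

For (c), route the workload within $x^*$ and attribute each path flow to its first resource in $Q$. At most $C(Z_K)$ of the flow of $S_K$ is attributed to $Z_K$, so at least $d_K$ is attributed to $F_K$. Retain exactly $d_K$ of it for each block. The total retained is $d$, and the amount retained at $r$ is at most both $x_r^*$ and $g_r$. □

Fix an integer $k\geqslant\kappa$ and $\epsilon\in(0,1]$. Put $\eta=\eta(k)$, and choose $\theta>0$ so that $1/\theta$ is an integer at least $4(2+\eta)^2/\epsilon$. Define
$$\psi(u)=\frac1k\int_0^ue^{\eta s}\,ds\quad(0\leqslant u\leqslant1),\qquad \psi(u)=\psi(1)+u-1\quad(u>1).$$
By (2),
$$\psi'(u)=\eta\psi(u)+\frac1k\quad(u<1),\qquad \eta\psi(1)+\frac1k=1+\eta,\qquad\psi(1)\geqslant1.\tag{5}$$
For the last inequality, $\psi(1)=1$ if $k=1$, and $\psi(1)=1+(1-1/k)/\eta$ otherwise.

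All credits start at zero. At every moment they determine a working allocation $x$ by
$$X_r=\int_0^{C_r}\psi(u_r(\ell))\,d\ell,\qquad x_r=\min\{C_r,X_r\}.$$

**Algorithm, slot $t$:**

1. *Rescale.* Put $w_r=b_r+\theta a_{rt}$. If $w_r>0$, multiply $u_r$ by $b_r/w_r$. Otherwise set $u_r\equiv1$.
2. Perform $\theta^{-2}$ rounds, each with three parts.
   - *Cover.* While $x$ is infeasible, make the following *pass*. Compute $U,d,g$ by (4). Keeping them fixed, repeat the raise below as long as $X(U)<d$.
   - *Record* the allocation $x$.
   - *Decay.* For each $r$ with $w_r>0$, set $u_r\leftarrow[u_r-\theta^2a_{rt}/w_r]^+$.
3. Output as $x_t$ a recorded allocation with the smallest allocation cost.

**Raise:** For $r\in U$, let $W_r=\{\ell\in[0,g_r):u_r(\ell)<1\}$. Put $y=\theta\min\{w_r:r\in U,\ W_r\neq\emptyset\}$. Add $y/w_r$ to $u_r$ on $W_r$, for every $r\in U$.

A resource with $w_r=0$ is never open, by (5). A raise or a decay changes a credit by at most $\theta$, and credits always stay below $1+\theta$.

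For a raise, let $|W_r|$ denote length and define
$$H=\sum_{r\in U}(g_r-|W_r|),\qquad A=\sum_{r\in U}\int_{W_r}\psi(u_r),\qquad\Delta=d-H,$$
all evaluated before the update. Thus $H$ is the length of the levels below the $g_r$ whose credit is already at least 1. Since $X(U)<d$,
$$A+\psi(1)H<d,\qquad\text{and hence}\qquad 0\leqslant A<\Delta.\tag{6}$$
By Lemma 2(c), every feasible $x^*$ satisfies
$$\sum_{r\in U}\big|W_r\cap[0,x_r^*)\big|\geqslant\sum_{r\in U}\min\{x_r^*,g_r\}-H\geqslant\Delta.\tag{7}$$

**Lemma 3:** *The algorithm is well defined, terminates in every slot, and outputs feasible allocations.*

*Proof:* Taking $x^*=C$ in (7) shows that some $W_r$ is nonempty. Each pass contains a raise, by Lemma 2(a).

On a finite input, (4) can produce only finitely many values $g_r$. The credits are therefore constant on the cells of a fixed finite partition of the levels. During a cover, credits never decrease, and every raise adds $\theta$ on some cell whose credit is below 1. So each cover ends, and it ends at a feasible allocation. □

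### C. Geometric Interpretation

For $k=1$ we have $\eta=0$ and $\psi(u)=u$. A level is then released linearly as its allocation price accumulates. For larger $k$ the release follows a shifted exponential curve, as in [1]. The difference is that every level follows its own curve, so the capacity does not enter the decay rate.

When $k>1$, we have $\psi(1)>1$. Levels with full credit are thus deliberately over-provisioned, subject to the cap $C_r$. This surplus is what lets us pay for a cut block by block, as the cancellation in (8) will show.

### D. Competitive Analysis

**Theorem 1:** *Every topology $G$ with fan width $\kappa$ satisfies*
$$\eta(\kappa)\leqslant R(G)\leqslant\eta(\kappa)+2 .$$
*Moreover, $R(G)\geqslant\eta(\kappa)+1-o(1)$ as $\kappa\to\infty$, uniformly in $G$.*

The lower bounds are proved in Section IV. The upper bound follows from the next theorem with $k=\kappa$.

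**Theorem 2:** *For every integer $k\geqslant\kappa$ and $\epsilon\in(0,1]$, the algorithm has total cost at most $(\eta(k)+2+\epsilon)\,OPT$ and allocation cost at most $(1+\epsilon)\,OPT$.*

*Remarks:* No additive constant is needed, and the workloads and capacities may be arbitrary reals. The rest of this subsection proves Theorem 2. Let $D$ be the sum of $y\Delta$ over all raises, and put $\xi=e^{2\eta\theta}(1+\eta)$.

**Step 2:** Consider one raise. Lemma 2(b) gives $\sum_r|W_r|\leqslant kd-H$. Using (5) and (6),
$$\begin{aligned}
\sum_{r\in U}\int_{W_r}\psi'(u_r)&=\eta A+\frac1k\sum_{r\in U}|W_r|\\
&\leqslant\eta\big(d-\psi(1)H\big)+d-\frac Hk=(1+\eta)\Delta .
\end{aligned}\tag{8}$$
Since $\psi'(s)\leqslant e^{\eta s}/k$ also for $s>1$, we have
$$\psi(u+\sigma)\leqslant\psi(u)+\sigma e^{2\eta\theta}\psi'(u)\qquad(0\leqslant u<1,\ 0\leqslant\sigma\leqslant2\theta).\tag{9}$$

**Step 3.1:** We bound the reconfiguration cost. By (8) and (9), a raise increases $\sum_rw_rX_r$ by at most $\xi y\Delta$. If $b_r>0$, then $x_r$ increases only in raises, and by no more than $X_r$ does. The outputs are successive points on the trajectory of $x$, and $b_r\leqslant w_r$. Therefore
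$$\text{reconfiguration cost}\leqslant\xi D.\tag{10}$$

**Step 3.2:** We bound the allocation cost with the potential
$$\Phi=\sum_rw_r\int_0^{C_r}\Psi(u_r(\ell))\,d\ell,\qquad\text{where }\ \Psi(u)=\int_0^u\psi(s+\theta)\,ds .$$
It starts at zero and is never negative.

Rescaling does not increase $\Phi$. Indeed, the previous weight of $r$ is at least $b_r$, and convexity of $\Psi$ gives $w_r\Psi(b_ru/w_r)\leqslant b_r\Psi(u)$. If the new weight is zero, the term vanishes.

A raise increases $\Phi$ by at most
$$y\sum_{r\in U}\int_{W_r}\psi(u_r+2\theta)\leqslant y(A+2\theta\xi\Delta)\leqslant(1+2\theta\xi)\,y\Delta,$$
by (9), (8) and (6).

For a decay, we use
$$\Psi(u)-\Psi([u-\sigma]^+)\geqslant\sigma\psi(u)\qquad(0\leqslant\sigma\leqslant\theta).$$
If $u\geqslant\sigma$, this holds because $\psi(s+\theta)\geqslant\psi(u)$ on $[u-\sigma,u]$. If $u<\sigma$, convexity of $\psi$ on $[0,1]$ gives $\Psi(u)\geqslant u\psi(\theta)\geqslant\theta\psi(u)$.

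Taking $\sigma=\theta^2a_{rt}/w_r$, we see that a decay lowers $\Phi$ by at least $\theta^2\sum_ra_{rt}x_r$, where $x$ is the allocation just recorded. The $\theta^{-2}$ decays of slot $t$ together lower it by at least $\sum_ra_{rt}x_{rt}$. Hence
$$\text{allocation cost}\leqslant(1+2\theta\xi)D.\tag{11}$$

**Step 4:** Let $x_1^*,\dots,x_T^*$ be an offline optimum. Let $Y_{rt}(\ell)$ be the sum of $y$ over the raises in slot $t$ for which $r\in U$ and $\ell\in W_r$. By (7),
$$D\leqslant\sum_t\sum_r\int_0^{x_{rt}^*}Y_{rt}(\ell)\,d\ell.\tag{12}$$

Fix $r$ and $\ell$, and let $u_t$ be the credit at the end of slot $t$. After rescaling, the quantity $w_ru_r(\ell)$ equals $b_ru_{t-1}$. The raises add $Y_{rt}(\ell)$ to it, and the decays remove at most $a_{rt}$. Since $u_t\leqslant1+\theta\leqslant2$,
$$Y_{rt}(\ell)\leqslant a_{rt}+w_ru_t-b_ru_{t-1}\leqslant(1+2\theta)a_{rt}+b_r(u_t-u_{t-1}).$$

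Sum this over a maximal run of slots in which $x_{rt}^*>\ell$. The last term telescopes to at most $(1+\theta)b_r$. The number of such runs, integrated over $\ell$, equals $\sum_t[x_{rt}^*-x_{r,t-1}^*]^+$. So (12) yields
$$D\leqslant(1+2\theta)\,OPT.\tag{13}$$

By (10), (11) and (13), the ratio of the total cost to $OPT$ is at most
$$(1+2\theta)\big(1+(1+2\theta)\xi\big)\leqslant e^{2\theta(2+\eta)}(2+\eta)\leqslant2+\eta+4\theta(2+\eta)^2\leqslant2+\eta+\epsilon .$$
As $\xi\leqslant2(1+\eta)$, the ratio of the allocation cost to $OPT$ is at most
$$(1+2\theta)(1+2\theta\xi)\leqslant e^{4\theta(2+\eta)}\leqslant e^{\epsilon/2}\leqslant1+\epsilon.\qquad\square$$

### E. Generalization to Unknown Fan Width

The algorithm can learn $k$ as it runs. Set $1/\theta=\lceil4(2+\eta(m))^2/\epsilon\rceil$ and start with $k=2$. Whenever (4) produces a block with $|F_K|>k$, set $k=\max_K|F_K|$. Update $\eta$ and $\psi$, keep the credits, and continue the pass.

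**Theorem 3:** *This variant satisfies the cost bounds of Theorem 2 with its final value of $k$, which is at most $\max\{\kappa,2\}$. If capacities and workloads are integers and the total workload of each slot is at most $\Lambda$, then slot $t$ takes a number of operations polynomial in $m$, $1/\epsilon$, $\log(2+\Lambda)$ and $t$. Arithmetic and evaluations of $\exp$ and $\eta$ count as single operations.*

*Proof:* The bound on $k$ follows from Lemma 2. We claim that $\psi$ does not increase at any point when the integer $k\geqslant2$ increases.

On $[0,1]$, the ratio $\psi(u)/\psi(1)=(e^{\eta u}-1)/(e^\eta-1)$ is nonincreasing in $\eta$. So it suffices to consider
$$\psi(1)-1=\frac{1-1/k}{\eta}=\frac{1-(1+\eta)e^{-\eta}}{\eta}.$$
The derivative of the last expression has the sign of $1+\eta+\eta^2-e^\eta$, which is negative for $\eta\geqslant2$. As $\eta(3)>2.28$, this covers $k\geqslant3$. As $\eta(2)<1.7$, we also have $1/(2\eta(2))>2/(3\eta(3))$. The claim follows.

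An update of $k$ therefore increases none of $X$, $x$ and $\Phi$. Every raise satisfies (6)–(9) with the current $k$, and $\xi$ increases with $k$. The proof of Theorem 2 thus applies with the final $k$.

For the running time, there are at most $m$ updates of $k$, so consider a part of one cover with $k$ fixed. A pass has at most $m/\theta$ raises, because each resource can determine $y$ at most $1/\theta$ times before its $W_r$ is empty.

Let $v$ be the largest violation at the start of a pass. By Lemma 2(a), the pass adds at least $v/m$ to some open $X_r$. Nonempty sets $W_r$ have integer length and $\psi'\geqslant1/m$, so it also adds at least $\theta/m$ to some open $X_r$.

Group the passes into phases. A phase that starts with largest violation $v_0>\theta$ lasts until this violation has halved. A phase with $v_0\leqslant\theta$ lasts until the end. In either case, every pass of the phase adds at least $v_0/(2m)$ to some open $X_r$.

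A resource that has gained $v_0$ during the phase cannot be open in a violated cut, since that cut would have had violation above $v_0$ at the start. So a phase has at most $2m^2$ passes, and there are $O(\log(2+\Lambda/\theta))$ phases. Finally, each pass needs one maximum flow, some graph searches, and at most one new breakpoint in each step function $u_r$. □

*Remarks:* The analysis of (1) in [1] uses integer workloads and capacities. On such two-tier inputs with $|\mathcal I|\geqslant2$ and small $\epsilon$, our ratio is below (1), however large $\mathcal J$ is.

To see this, let $\bar C$ be the largest tier-2 capacity and put $z=|\mathcal I|(\bar C+1)\geqslant4$. At most $|\mathcal I|\bar C$ regions have positive workload in a slot, and $|F_K|$ is at most the number of their paths. Hence $k\leqslant|\mathcal I|^2\bar C\leqslant z^2/4<e^{z-1}/z$. This gives $\eta(k)+2<z+1$, while (1) is at least $z+1$.

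## IV. Limitation of Online Algorithms, Even With Predictions

### A. The Lower Bound

An algorithm has *prediction window* $\omega$ if, in slot $t$, it knows the exact input of slots $t,\dots,t+\omega-1$. Define
$$\rho_1=1,\qquad\rho_{r+1}=f(\rho_r),\qquad\text{where }\ f(\rho)=\rho+\Big(\int_0^1e^{(\rho-1)s}\,ds\Big)^{-1}.$$
This recurrence is known from unfair two-state task systems [7], [8]. We give a self-contained argument showing that it applies to every topology.

**Theorem 4:** *For every topology with fan width $\kappa$, every $\omega\geqslant1$ and every $R<\rho_\kappa$, there are capacities and reconfiguration prices under which no randomized algorithm with prediction window $\omega$ is $R$-competitive. Capacities and workloads can be taken to be integers.*

We first isolate $\kappa$ interchangeable resources (Lemma 4). We then bound the online and offline costs on a random input (Lemmas 5 and 6), and finally compare $\rho_\kappa$ with $\eta(\kappa)$ (Lemma 7).

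### B. Construction

**Lemma 4:** *Let $(S,Z,F)$ be a fan with $F\neq\emptyset$. There are integer capacities and an integer "peak" workload with the following properties. Every allocation feasible for the peak has $x(F)\geqslant1$. Conversely, one unit of any single member of $F$ suffices if all resources outside $F$ are fully allocated.*

*Proof:* For each edge $(j,r)$ of $\Gamma(S,Z\cup F)$, fix a path $P_{jr}$ of $j$ that meets $Z\cup F$ only in $r$. Send one unit along $P_{jr}$ for every edge with $r\in Z$, and let $C_r$ be the resulting load on $r\in Z$.

The peak consists of these units and one extra unit at some $j_0\in S$. Every resource outside $Z$ gets capacity equal to the total peak workload. Since $\lambda(S)=C(Z)+1$ and $Z\cup F$ separates $S$, feasibility requires $x(F)\geqslant1$.

Given $r\in F$, choose a simple path $j_0,r_1,j_1,\dots,r_p,j_p,r$ in $\Gamma(S,Z\cup F)$ with all $r_i\in Z$. Add a unit on each $P_{j_{i-1}r_i}$, remove one from each $P_{j_ir_i}$, and add one on $P_{j_pr}$. This serves the peak, leaves the loads on $Z$ unchanged, and uses only $r$ within $F$. □

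Take a fan with $F=\{1,\dots,\kappa\}$, and give all other resources zero prices. Resource $r\in F$ has an integer parameter $L_r$, a price $\pi_r$, and reconfiguration price $b_r=L_r\pi_r\geqslant1$. In each slot it is either *quiet*, with $a_{rt}=0$, or *expensive*, with $a_{rt}=\pi_r$.

Initially all of $F$ is quiet. The input then evolves as follows, with independent random choices.

- If all of $F$ is quiet, the slot carries the peak workload. Each $r$ then becomes expensive with probability $1/b_r$.
- Otherwise the slot has no workload. Each expensive $r$ then becomes quiet with probability $1/L_r$, and quiet resources stay quiet.

The input ends with the $n$-th peak. Its length $T$ has finite expectation.

### C. Analysis

**Lemma 5:** *Every algorithm without prediction has expected cost at least $n$.*

*Proof:* Let $\alpha_{rt}=b_r$ if $r$ is quiet in slot $t$, and $\alpha_{rt}=0$ otherwise. Continue the random process for one more step to define $\alpha_{r,T+1}$. Since $b_r[z]^+\geqslant\alpha_{rt}z$, summation by parts shows that the cost is at least
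$$\sum_{t\leqslant T}\sum_{r\in F}(a_{rt}+\alpha_{rt}-\alpha_{r,t+1})\,x_{rt}.$$
Condition on the input and the decisions through slot $t$. The expected coefficient of $x_{rt}$ is $b_r/b_r=1$ in a peak slot. In any other slot it is $\pi_r-b_r/L_r=0$ if $r$ is expensive, and $0$ if $r$ is quiet. Each of the $n$ peaks has $x_t(F)\geqslant1$. □

**Lemma 6:** *For each $r\leqslant\kappa$, the parameters of resources $1,\dots,r$ can be chosen so that, for all $n$, these members of $F$ can serve $n$ peaks offline at expected cost at most $c_rn+M_r$. Here $c_r\in(0,1]$ is arbitrarily close to $1/\rho_r$, and $M_r$ is independent of $n$.*

*Proof:* For $r=1$, take $L_1=\pi_1=1$ and switch the resource on for each peak. This gives $c_1=1$ and $M_1=0$.

For $r>1$, write $c=c_{r-1}$, $M=M_{r-1}$ and $\rho=1/c$. Take $\pi_r=c$ and a large integer $L_r=L>\rho$, so that $b=b_r=cL$.

*An auxiliary problem.* Suppose that we control only resource $r$, and pay a penalty $c$ for each peak at which it is off. Maintain a value $V$ and a counter $i\in\{0,\dots,L\}$, both initially zero:

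- at a peak with $i<L$, increase $V$ by $c$ and $i$ by one;
- at a slot where $r$ is expensive, replace $i$ by $[i-1]^+$.

At all times, some schedule ending with $r$ off costs at most $V$, and some schedule ending with $r$ on costs at most $V+c(L-i)$. This follows by induction, extending each schedule without switching, except in two cases. At a peak with $i=L$, both use the on-schedule, and switching off afterward is free. At an expensive slot with $i=0$, both use the off-schedule, and switching on afterward costs $cL$.

*Growth of $V$.* Define
$$\sigma=\frac1{L-\rho}\sum_{l=0}^{L-1}\Big(\frac{L-1}{L-\rho}\Big)^l,\qquad\gamma=\frac1{1+\rho\sigma},$$
$$\mu_0=0,\qquad\mu_i=\frac{(L-1)\mu_{i-1}+\gamma}{L-\rho},\qquad q_i=\rho\mu_i+\gamma .$$
Then $\mu_L=\gamma\sigma$ and $\mu_i=(1-1/L)\mu_{i-1}+q_i/L$. Use the potential $\varphi(i)=-c\sum_{l=1}^iq_l$.

Suppose the counter equals $i$ just after a peak. For $1\leqslant l\leqslant i$, it falls below $l$ before the next peak with probability $b^{-1}(1-1/L)^{i-l}$. The expected increase of $\varphi$ in this period is therefore
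$$\frac1L\sum_{l=1}^iq_l(1-1/L)^{i-l}=\mu_i .$$

Now consider a peak together with the period after it. If the counter starts at $i<L$, the expected increase of $V+\varphi$ is $c-cq_{i+1}+\mu_{i+1}=c(1-\gamma)$. If it starts at $L$, the expected increase is $\mu_L=\gamma\sigma$. Both equal $c'=1/(\rho+1/\sigma)$. After $n$ peaks, it follows that
$$\mathbb E V\leqslant c'n+c\sum_{l=1}^Lq_l .$$

*Removing the penalties.* Fix a schedule of cost at most $V$ as a function of the lengths of the expensive periods of $r$. It switches on at most $V/b$ times. The peaks at which it is off thus form at most $1+V/b$ runs.

Serve each run with resources $1,\dots,r-1$. Their expensive periods are independent of those of $r$, and identically distributed from peak to peak. By induction, a run costs in expectation at most its penalties plus $M$. The total is at most $(1+M/b)\,\mathbb EV+M$, so we may take $c_r=(1+M/b)c'$.

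As $L\to\infty$, we have $\sigma\to\int_0^1e^{(\rho-1)s}ds$ and $M/b\to0$. Hence $c_r\to1/f(\rho)<1$. Continuity of $f$ completes the induction. □

*Proof of Theorem 4:* Choose the parameters so that $Rc_\kappa<1$. For $\omega=1$, Lemmas 4–6 show that an $R$-competitive algorithm would satisfy $n\leqslant R(c_\kappa n+M_\kappa)+O(1)$ for every $n$, which is impossible.

For $\omega>1$, insert after each slot $\omega-1$ slots with zero workload and zero allocation prices. The offline optimum is unchanged. A decision in an original slot cannot depend on later original slots. These decisions therefore define an algorithm without prediction, whose cost is no larger by the triangle inequality. □

**Lemma 7:** *$\rho_k\geqslant\eta(k)$ for all $k\geqslant1$, and $\rho_k\geqslant\eta(k)+1-o(1)$ as $k\to\infty$.*

*Proof:* The function $h(z)=e^z/(1+z)$ is increasing and convex for $z\geqslant0$, and $h(\eta(k))=k$. The values $\rho_1=1$, $\rho_2=2$, $\rho_3>2.58$ and $\rho_4>2.99$ give $h(\rho_k)\geqslant k$ for $k\leqslant4$.

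For $k\geqslant4$, write $\rho=\rho_k$ and $s=\rho-1$. Convexity gives
$$h(\rho_{k+1})-h(\rho_k)\geqslant h'(\rho)\,\frac{s}{e^s-1}=\frac{e\rho}{(1+\rho)^2}\cdot\frac{s}{1-e^{-s}} .$$
Since $s/(1-e^{-s})\geqslant1+s/2$, this is at least $e\rho/(2+2\rho)>1$. The first claim follows by induction.

The displayed bound tends to $e$, so $h(\rho_k)\geqslant(e-o(1))k$. As $(\ln h)'<1$, we obtain $\rho_k-\eta(k)\geqslant\ln(h(\rho_k)/k)\geqslant1-o(1)$. □

Theorems 2 and 4 and Lemma 7 together prove Theorem 1.

## V. Numerical Evaluations

We evaluate the proved bounds and report no trace-driven experiments. Lower bounds are rounded down and upper bounds are rounded up.

| Fan width $\kappa$ | 1 | 2 | 3 | 4 | 192 |
|---|---|---|---|---|---|
| $R(G)$ is at least | 1 | 2 | 2.58 | 2.99 | 7.38 |
| $R(G)$ is at most | 2 | 3.68 | 4.29 | 4.70 | 9.39 |

The networks evaluated in [1] have 18 tier-2 clouds and 48 regions with at most four links each. Lemma 1 gives $\kappa\leqslant192$, so our guarantee is below 9.39 at all capacities. With integer capacities, (1) is at least 37 there, and it grows without bound with the capacities.

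## VI. Related Work

*Reconfiguration-Aware Resource Allocation:* The model is due to Jiao et al. [1], whose algorithm builds on the regularization method of Buchbinder, Chen and Naor [2]. Shi, Lin and Jiao [9] combine regularization with look-ahead. The benefit of look-ahead there depends on the ratio of reconfiguration to allocation prices, which is unbounded in Theorem 4. Slicing a workload into levels appears in the data-center algorithms of Lu, Chen and Andrew [10] and of Albers and Quedenfeld [11].

We use no lemma of [1]. In particular, its subproblem does not always enforce the capacities. Let one region with workload 2 use tier-2 clouds 1 and 2, and let another with workload 1 use cloud 3. Give these clouds capacities $1,2,2$, and every link capacity 2. The cloud allocation $(2,0,2)$ satisfies constraints (3a)–(3f) of [1]. If cloud 2 is sufficiently expensive, the subproblem therefore overloads cloud 1.

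*Online Covering:* Exponential primal-dual updates come from the framework of Buchbinder and Naor [3]. Gupta and Nagarajan [4] obtain $O(\log k)$ for covering constraints with $k$ variables and upper bounds. We borrow their devices of removing full variables from a constraint, scaling a step by the cheapest variable, and estimating $k$ online. The first of these goes back to knapsack-cover inequalities [12].

Gupta, Talwar and Wieder [5] reduce holding costs to online covering at a constant-factor loss. Bhattacharya et al. [6] obtain $O(\epsilon^{-1}\log(k/\epsilon))$ for chasing bodies given by covering and packing constraints, without allocation costs and with slack $\epsilon$ in the packing constraints. Kesselheim et al. [13] recently obtained $2\ln(2k)$ for fractional set cover by a minimax argument. In view of [2], [4] and [5], we do not regard an $O(\log m)$ bound by itself as the contribution here.

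*Task Systems:* A ratio of $\ln n+O(\log\log n)$ is known for the $n$-point uniform metric [14]. Separate guarantees for service and movement costs appear in [15]. Lower bounds from rapidly growing switching costs go back to Karloff, Rabani and Ravid [16], and our recurrence is that of [7], [8].

To our knowledge, none of these works determines the ratio of a given capacitated network. The new ingredients are the fan width, the block decomposition (4), and the over-provisioning identity (8). Together they replace the size of a cut by a parameter that also yields a lower bound on the same network.

## VII. Conclusion

For divisible resources with linear costs, the fan width determines the optimal competitive ratio of a multi-tier topology within an additive 2. The number of tiers affects the bounds only through this parameter, and no fixed prediction window lowers the ratio below $\eta(\kappa)$. The exact ratio within the remaining gap is open, as is the corresponding question for indivisible resources.
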